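# STATISTICALLY LOSSLESS QUANTIZATION OF ANALYTIC DIFFUSION MODELS WITH LOG LOG-BIT MULTIPLICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rounding errors become biased and non-Gaussian inside a nonlinear denoiser, so quantization changes the distribution that a diffusion model generates. We construct a randomized forward pass whose error is centered and Gaussian, up to a total variation distance that is doubly exponentially small in the bit width. This error can serve as the sampler's own noise. Consider a denoiser of width $n$ with fixed analytic activation functions and bounded depth, layer norms and activation range, used in an $N$-step sampler that injects DDPM-scale noise at every step. Then $\log_2\log(nN/\varepsilon)+O(1)$ bits per activation reproduce the law of the full-precision trajectory to within $\varepsilon$, plus the probability that this trajectory leaves the assumed range. Only the operands of matrix–vector products are quantized, and each matrix gains at most $n$ columns. Weights need only $O(\log\log(nN/\varepsilon))$ bits if they are rounded afresh for every use. Among schemes that round input coordinates independently, the activation width is optimal up to an additive constant. In the same class, ReLU networks, round-to-nearest and ordinary stochastic rounding each require $\frac14\log_2(n/\varepsilon)-O(1)$ bits in the worst case.

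## 1 INTRODUCTION

A diffusion model calls a large denoiser many times for each sample (Ho et al., 2020; Song et al., 2021). Post-training quantization makes these calls cheaper by running their matrix products on short numbers (Li et al., 2023; 2025). Temporal quantization also lets the precision and the rounding change from step to step (He et al., 2023; Lewandowski et al., 2026).

The TQDiff paper (Anonymous, 2027) certifies such schedules. It splits the error of each step into a bias and a sub-Gaussian fluctuation, and bounds the distance between the quantized and full-precision samples. The sizes of both parts are estimated empirically, and the bias term of the bound has no cancellation across steps. A small distance also need not preserve sample quality. In the paper's CIFAR-10 experiment, the quantized method with the smallest terminal error has the worst FID, and a certificate for FID is left open.

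A stochastic sampler offers a route to such a certificate. If the quantization error were centered Gaussian with known variance, it could replace the noise that the sampler injects. There are two obstacles. A nonlinear layer turns centered noise into biased noise whose shape depends on the signal. Moreover, total variation adds up small defects over all coordinates, so the usual rounding rules need a bit width that grows like the logarithm of the dimension. We therefore ask: *How many bits does a forward pass need in order to leave the law of the generation unchanged?*

For analytic networks of bounded depth and conditioning, the answer is doubly logarithmic in the width and the accuracy. Our scheme maintains one invariant: every layer holds its true activations plus isotropic Gaussian noise of known variance. The contributions are the following.

- **Gaussian law for the quantization error.** One low-bit pass through a network with analytic activations outputs a sample close to $\mathcal N(f(x),\tau^2I)$. For fixed depth, conditioning, range and $\tau$, the total variation error with $b$ bits is $O(n^2e^{-c2^b})$ (Theorem 4.2). The main tool carries Gaussian noise through a nonlinearity while enlarging it by a factor close to one (Lemma 4.1).
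- **Temporal policy with a distributional certificate.** For samplers that inject noise at every step, a closed-form schedule preserves the law of the whole trajectory up to a prescribed error and the probability of leaving the assumed range (Theorem 4.3). For deterministic samplers, the scheme removes the bias term from the TQDiff bound (Corollary 4.4).
- **Lower bounds.** For schemes that round input coordinates independently, our rate is sharp. It cannot be reached with ReLU or with the two standard rounding rules (Theorem 5.1). It also cannot be reached with weights that are rounded once and frozen (Proposition 5.2).

Accumulation, scaling and per-neuron operations are taken to be exact. The results are asymptotic, our constants are large, and we report no experiments.

## 2 Related Works

### 2.1 Diffusion Model

We consider samplers on $\mathbb R^d$ of the form

$$x_{k+1}=\alpha_kx_k+\gamma_kf_k(x_k)+\sigma_kG_k,\qquad k=0,\dots,N-1.\tag{1}$$

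Here $f_k$ is the denoiser with its timestep and prompt fixed, $\gamma_k\ne0$, and the $G_k$ are independent standard Gaussian vectors. DDIM has $\sigma_k=0$ (Song et al., 2021). DDPM with reverse variances equal to the forward variances, all at most $1/2$, has $|\gamma_k|/\sigma_k\le\sqrt2$ (Ho et al., 2020).

### 2.2 Quantization of Diffusion Models

Absorbing quantization noise into the sampler's variance is an idea of PTQD (He et al., 2023). D²-DPM (Zeng et al., 2025) and Q-Drift (Ryu et al., 2026) also correct the sampler using a Gaussian description of the error. In these works, Gaussianity is an empirical model. We design the forward pass so that it provably holds.

Stochastic rounding is centered at each operation (Connolly et al., 2021), and exactness in expectation for low-precision networks is the subject of arXiv:2612.34793. A correct mean does not by itself control total variation. Liu (2026) obtains a total variation guarantee from quantized score values and a final Gaussian dither, using a bit width logarithmic in dimension and accuracy.

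### 2.3 Gaussian-Preserving Transformations

Our treatment of linear layers borrows two devices from lattice cryptography. These are smoothing by discrete Gaussians (Micciancio & Regev, 2007) and completing a covariance to a multiple of the identity (Peikert, 2010).

The closest work on the nonlinear step is Lou et al. (2025). To prove average-case hardness results, they turn one Gaussian observation of an unknown mean into a Gaussian observation of a nonlinear function of that mean. Their reduction loses a polylogarithmic factor in signal-to-noise ratio, a loss that would compound over layers. We follow their strategy of approximating a signed kernel by a Markov kernel. Our signed kernel uses the imaginary-noise identity of Stefanski (1989). The new step is a contour deformation that makes the kernel positive with a loss factor close to one.

## 3 Problem Formulation and Preliminaries

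### 3.1 Problem Formulation

A network of depth $D$ computes $f(x)=a_D$ from

$$a_0=x,\qquad z_\ell=W_\ell a_{\ell-1}+o_\ell,\qquad a_{\ell,j}=\phi_{\ell,j}(z_{\ell,j}).\tag{2}$$

All layers, including the input, have width at most $n$. Fix positive numbers $\lambda_\ell\ge\|W_\ell\|$ and put

$$\kappa=\max\Big\{1,\ \max_{j\le\ell}\lambda_j\lambda_{j+1}\cdots\lambda_\ell\Big\}.$$

We call a gate $\phi$ *$r$-regular on an interval $I$* if it is holomorphic on $U=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,I)<r\}$, is real with $|\phi'|\le1$ on $U\cap\mathbb R$, and satisfies $|\phi''|\le1/r$ on $U$.

**Assumption 3.1** (Analytic Denoiser)**.** *There are a set $\mathcal X\subseteq\mathbb R^d$ and numbers $R\ge r>0$ such that each $\phi_{\ell,j}$ is $r$-regular on an interval $I_{\ell,j}$. For every $x\in\mathcal X$ and all $\ell,j$, we have $z_{\ell,j}\in I_{\ell,j}$ and $\|a_{\ell-1}\|_\infty\le R$.*

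The assumption involves only the full-precision network. Appendix D shows that it covers SiLU, GELU, residual connections, products and normalization.

A quantized sampler $X_0=x_0,X_1,\dots,X_N$ is *$\varepsilon$-lossless* if the laws of $(X_0,\dots,X_N)$ and $(x_0,\dots,x_N)$ are within $\varepsilon$ in total variation. We seek such a sampler in which every layer multiplies its matrix by a vector of signed $b$-bit integers. Accumulation, scaling, scalar functions, random draws and the coordinatewise update (1) use real arithmetic.

### 3.2 Mathematical Preliminaries: Gaussian Rounding

Fix $L\ge1$. For a step $\Delta>0$ and $v\in\mathbb R$, let $Q_\Delta(v)$ be a random point $\xi\in\Delta\mathbb Z$ with $|\xi-v|\le3L\Delta$, drawn with probability proportional to $\exp(-(\xi-v)^2/(2L\Delta^2))$. Vectors are rounded independently in each coordinate. The next lemma is a scalar form of the convolution principle in Peikert (2010). Appendix C includes its proof.

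**Lemma 3.2** (Smoothing)**.** *For every $v\in\mathbb R$, the law of $Q_\Delta(v)+\sqrt L\,\Delta\,G$ is within $e^{-L}$ of $\mathcal N(v,2L\Delta^2)$ in total variation.*

## 4 Method

### 4.1 Gaussian Law for the Quantization Error

Applying $\phi$ to a noisy input creates a bias and a variance that depend on the unknown signal. The following replacement for $\phi$ removes these defects together with all higher-order ones. Put $c_0=1/25600$.

**Lemma 4.1** (Gaussian-Preserving Gate)**.** *Let $\phi$ be $r$-regular on $I$. Let $0<\eta\le1/2$, $L\ge\max\{1,\log(1/\eta)\}$ and $0<s\le c_0\eta^2r/\sqrt L$. There is a Markov kernel $K$ on $\mathbb R$ such that, for every $z\in I$,*

$$\mathrm{TV}\Big(K\circ\mathcal N(z,s^2),\ \mathcal N\big(\phi(z),\tfrac{s^2}{1-\eta}\big)\Big)\le\frac{e^{-L}}{\eta}.$$

*One can sample $K$ by rejection with at most three trials on average. Each trial solves one scalar fixed-point equation with contraction ratio at most $1/80$.*

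**The forward pass.** Given a target noise level $\tau>0$ and $\varepsilon\in(0,1)$, set

$$L=\log\frac{8D^2n^2}{\varepsilon},\qquad\eta=\frac1{2D},\qquad\Delta=\frac{\min\{\tau,\ c_0\eta^2r/\sqrt L\}}{\kappa\sqrt{6DL}}.\tag{3}$$

Define the noise levels before and after each layer's gates by

$$\bar s_0=0,\qquad s_\ell^2=\lambda_\ell^2(\bar s_{\ell-1}^2+3L\Delta^2),\qquad\bar s_\ell^2=\frac{s_\ell^2}{1-\eta}.\tag{4}$$

Precompute $M_\ell=[\,W_\ell,\ (\lambda_\ell^2I-W_\ell W_\ell^\top)^{1/2}\,]$, which satisfies $M_\ell M_\ell^\top=\lambda_\ell^2I$. Starting from $\tilde a_0=x$, layer $\ell$ performs three steps.

1. **Round.** Form $v=(\tilde a_{\ell-1},\ \bar s_{\ell-1}G)$, so that the added columns receive pure noise. Clip the coordinates of $v$ to $[-2R,2R]$ and apply $Q_\Delta$, obtaining $\hat v$.
2. **Multiply.** Compute $\tilde z_\ell=M_\ell\hat v+o_\ell+\lambda_\ell\sqrt{2L}\,\Delta\,G'$.
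3. **Activate.** Apply the kernel of Lemma 4.1 with $s=s_\ell$ independently to each coordinate, obtaining $\tilde a_\ell$.

The output is $\hat f(x)=\tilde a_D+(\tau^2-\bar s_D^2)^{1/2}G''$.

**Rounding the weights.** The weights may also be rounded, as follows. Drop the index $\ell$. Let $\mu_{ji}$ be the smallest number of the form $\lambda2^{-m}$, with integer $m\ge0$, that is at least $\max\{|M_{ji}|,\lambda/\sqrt{2n}\}$. Put

$$\Delta_{ji}=\frac{\Delta\mu_{ji}}{9R},\qquad\hat M_{ji}=Q_{\Delta_{ji}}(M_{ji}),\qquad\Gamma_j=L\sum_i\Delta_{ji}^2\hat v_i^2.\tag{5}$$

In step 2, replace $M$ by $\hat M$ and give the added noise variance $2\lambda^2L\Delta^2-\Gamma_j$ in row $j$. The entries of $\hat M$ are drawn independently for each call, and can be drawn before $x$ is known. Computing $\Gamma$ takes one more low-bit product, between powers of four and squares of $b$-bit integers.

**Theorem 4.2** (Gaussian Law for the Quantization Error)**.** *Suppose Assumption 3.1 holds. With or without weight rounding,*

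$$\sup_{x\in\mathcal X}\mathrm{TV}\big(\hat f(x),\ \mathcal N(f(x),\tau^2I)\big)\le\varepsilon.$$

*There is an absolute constant $C$ such that every $\hat v_i/\Delta$ and every weight mantissa $\hat M_{ji}/\Delta_{ji}$ is a signed $b$-bit integer whenever*

$$2^b\ge C\kappa R\left(\frac{D^{5/2}L}{r}+\frac{\sqrt{DL}}{\tau}\right).\tag{6}$$

*The weight exponents $m$ take at most $1+\frac12\log_2(2n)$ values.*

*Sketch of Proof.* Appendices B and C contain the details.

- Since $M_\ell M_\ell^\top$ is a multiple of the identity, the noise added after the product acts like noise added to its operand. Lemma 3.2 then hides the grid, and the resulting error is isotropic.
- Isotropic Gaussian errors are independent across neurons, so Lemma 4.1 restores the invariant after the gates.
- All gates together enlarge the variance by a factor of at most $(1-\eta)^{-D}\le2$.

For fixed $D,\kappa,R,r,\tau$, condition (6) asks for $b=\log_2L+O(1)$ bits. Equivalently, the error is $O(n^2e^{-c2^b})$, with constants that depend on those five parameters.

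### 4.2 Temporal Quantization Policy with a Distributional Certificate

Let each $f_k$ satisfy Assumption 3.1 with common $n,D,r$ and its own $\mathcal X_k,\kappa_k,R_k$. Given noise levels $\tau_k$, use the schedule

$$b_k=\left\lceil\log_2\left(C\kappa_kR_k\Big(\frac{D^{5/2}L}{r}+\frac{\sqrt{DL}}{\tau_k}\Big)\right)\right\rceil,\qquad L=\log\frac{8ND^2n^2}{\varepsilon}.\tag{7}$$

The quantized sampler is $X_{k+1}=\alpha_kX_k+\gamma_k\hat f_k(X_k)$, with no further noise.

**Theorem 4.3** (Lossless Sampling)**.** *Suppose all $\sigma_k>0$, and choose $\tau_k=\sigma_k/|\gamma_k|$. Let $p_{\rm out}$ be the probability that the full-precision trajectory has $x_k\notin\mathcal X_k$ for some $k<N$. Then the quantized sampler is $(\varepsilon+p_{\rm out})$-lossless.*

The sampler uses the original timesteps and one pass per step. The certificate assumes nothing about the data or the accuracy of the learned score, and contains no product of Lipschitz constants over time. Any statistic of $m$ independent generations, including FID, keeps its law up to total variation $m(\varepsilon+p_{\rm out})$.

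**Corollary 4.4** (Bias-Free Bound for Deterministic Samplers)**.** *Suppose all $\sigma_k=0$ and that $F_k(x)=\alpha_kx+\gamma_kf_k(x)$ is $\rho_k$-Lipschitz on $\mathcal X_k$. Choose any $\tau_k>0$, and define*

$$Y_0=x_0,\quad Y_{k+1}=F_k(Y_k)+\gamma_k\tau_kG_k,\qquad V_0=0,\quad V_{k+1}=\rho_k^2V_k+\gamma_k^2\tau_k^2.$$

*Let $p_{\rm out}$ be the probability that $x_k$ or $Y_k$ lies outside $\mathcal X_k$ for some $k<N$. For $\delta\in(0,1)$, with probability at least $1-\delta-\varepsilon-p_{\rm out}$,*

$$\|X_N-x_N\|\le\sqrt{dV_N}+\sqrt{2V_N\log(1/\delta)}.$$

This is the radius of Anonymous (2027, Theorem 4.2) with zero bias and with covariances known in advance. If $\gamma_k=O(1/N)$, $\rho_k=1+O(1/N)$ and $\tau_k=1$, it decays like $N^{-1/2}$. The number of steps enters (7) explicitly only through $L$.

## 5 Lower Bounds

### 5.1 Setup

One sampling step suffices for the lower bounds. Let $x_0=(x,\xi)\in\mathbb R^n\times\mathbb R^n$ have independent coordinates with density $\nu$, which is either uniform on $[-1,1]$ or standard Gaussian. With $\phi$ acting coordinatewise, let

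$$x_1=\big(0,\ \phi(x-\xi)\big)+G.\tag{8}$$

A *$b$-bit scalar scheme* sends each $x_i$ through its own random map $Q_i$ into a set of $2^b$ codes. It then computes $X_1$ by an arbitrary random rule from the codes and the exact value of $\xi$. The maps and the rule use independent randomness.

This class contains our scheme. It also contains every method that rounds the denoiser's input coordinatewise on fixed grids, whatever it does with the rounded values afterwards. It excludes vector quantization, input-dependent scales and subtractive dither.

### 5.2 Main Results

**Theorem 5.1** (Necessary Bit Widths)**.** *There is an absolute constant $C$ such that every $\varepsilon$-lossless $b$-bit scalar scheme for (8), with $0<\varepsilon\le1/4$, satisfies the following.*

1. *If $\phi$ is SiLU, then $b\ge\log_2\log(n/\varepsilon)-C$ for uniform $\nu$, and $b\ge\frac32\log_2\log(n/\varepsilon)-C$ for Gaussian $\nu$.*
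2. *If $\phi$ is ReLU, then $b\ge\frac14\log_2(n/\varepsilon)-C$.*
3. *If $\phi$ is the identity, and each $Q_i$ is round-to-nearest or two-point stochastic rounding with saturation on an arbitrary grid, then $b\ge\frac14\log_2(n/\varepsilon)-C$.*

Both bounds in part 1 match Theorem 4.3 up to an additive constant. Indeed, $R=O(1)$ in the uniform case, and $R=O(\sqrt{\log(n/\varepsilon)})$ gives $p_{\rm out}\le\varepsilon/2$ in the Gaussian case. Part 2 separates ReLU from SiLU exponentially. Part 3 gives the same separation between the standard rounding rules and ours.

**Proposition 5.2** (Frozen Weights)**.** *Let $x_0\sim\mathcal N(0,I_n)$ and $x_1=Wx_0+G$. Suppose each $W$ with $\|W\|\le1$ is assigned a string of $bn^2$ bits that alone determines a $\frac14$-lossless sampler. Then $b\ge\frac12\log_2n-C$ for an absolute constant $C$.*

The doubly logarithmic rate is therefore available for arithmetic but not for model storage. Varying the weight rounding from call to call is essential.

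## 6 Conclusion

Rounding noise can be carried through a deep analytic network while staying centered and Gaussian. For stochastic samplers with bounded depth, conditioning and range, this gives lossless quantization with doubly logarithmic bit width, which is optimal among scalar schemes.

Three limitations remain. The product $\kappa$ of layer norms can be much larger than the true Lipschitz constant. The added columns need not inherit the sparsity of a convolution. For softmax attention, our constants depend on the number of tokens.

## A Notations in Theoretical Analysis

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_1$ for the $L^1$ norm. The symbols $G,G',\dots$ denote fresh standard Gaussians. We set $g_s(t)=(2\pi s^2)^{-1/2}e^{-t^2/(2s^2)}$, also for complex $t$.

We use three standard facts.

- For a scalar Gaussian and $t\ge0$, $\mathbb P(|G|>t)\le e^{-t^2/2}$.
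- Total variation is subadditive over independent coordinates and does not increase under a Markov kernel.
- Normalizing a nonnegative function of mass $Z>0$ changes it by $|Z-1|$ in $L^1$.

## B Proof of Lemma 4.1

Replacing $\phi$ by $\phi(r\,\cdot)/r$, we may assume $r=1$. Put

$$\omega=1-\eta,\quad\bar s=\frac s{\sqrt\omega},\quad h=\frac\eta{400},\quad\theta=\frac{\eta h}8,\quad\mathcal E=\frac1\eta\exp\Big(-\frac{\theta^2}{16s^2}\Big).$$

The hypothesis on $s$ gives $\mathcal E\le e^{-4L}/\eta\le e^{-3}$. Note also that $\theta^2/16\le\eta h^2/10$.

If $\operatorname{dist}(x,I)>h$, the kernel outputs $0$. For all other real $x$, define

$$S_x(y)=\int_{-h}^hg_s(v)\,g_{\bar s}\big(y-\phi(x+iv)\big)\,dv.$$

This function is real by conjugation symmetry, but it may be negative.

**Step 1: the signed kernel has the right output.** For $|v|\le h$, Taylor's theorem gives

$$|\operatorname{Im}\phi(x+iv)|\le(1+h/2)|v|,\qquad|\operatorname{Re}\phi(x+iv)-\phi(x)|\le h^2/2\le\theta/2.$$

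We have $|g_{\bar s}(y-\zeta)|=g_{\bar s}(y-\operatorname{Re}\zeta)\,e^{(\operatorname{Im}\zeta)^2/(2\bar s^2)}$ and $\omega(1+h/2)^2\le1-\eta/2$. Hence

$$g_s(v)\,\big|g_{\bar s}(y-\phi(x+iv))\big|\le\frac{e^{-\eta v^2/(4s^2)}}{\sqrt{2\pi}\,s}\,g_{\bar s}\big(y-\operatorname{Re}\phi(x+iv)\big).\tag{9}$$

Since $\int g_{\bar s}(y-\zeta)\,dy=1$ for every complex $\zeta$, and $\bar s^2\le2s^2$, it follows that

$$\Big|\int S_x-1\Big|\le e^{-h^2/(2s^2)}\le\mathcal E,\qquad\int_{|y-\phi(x)|>\theta}|S_x|\le\sqrt{2/\eta}\;e^{-\theta^2/(8\bar s^2)}\le\mathcal E.\tag{10}$$

Let $\square=\{w=u+iv:|u|,|v|\le h\}$. For $z\in I$,

$$\int_{z-h}^{z+h}g_s(x-z)S_x(y)\,dx=\int_\square g_{\bar s}\big(y-\phi(z+w)\big)\frac{e^{-|w|^2/(2s^2)}}{2\pi s^2}\,du\,dv.$$

By the mean value property of holomorphic functions, the disc $|w|\le h$ contributes exactly $(1-e^{-h^2/(2s^2)})\,g_{\bar s}(y-\phi(z))$. By (9), the rest of the square contributes a function of $y$ whose $L^1$ norm is at most

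$$\int_{|w|>h}\frac{e^{-\eta|w|^2/(4s^2)}}{2\pi s^2}\,du\,dv=\frac2\eta e^{-\eta h^2/(4s^2)}\le2\mathcal E.$$

Therefore

$$\Big\|\int_{z-h}^{z+h}g_s(x-z)S_x\,dx-g_{\bar s}(\cdot-\phi(z))\Big\|_1\le3\mathcal E.\tag{11}$$

**Step 2: a contour on which the integrand is positive.** Fix $x,y$ with $t:=y-\phi(x)\in[-\theta,\theta]$. Put $p=\phi'(x)$ and $A=1-\omega p^2$, so that $A\ge\eta=400h$. Define

$$\Psi(w)=\frac{w^2}2-\frac\omega2\big(y-\phi(x+w)\big)^2,\qquad\text{so that}\qquad S_x(y)=\frac1{2\pi i\,s\bar s}\int_{-ih}^{ih}e^{\Psi(w)/s^2}dw.$$

We have $\Psi''(w)=1-\omega\phi'(x+w)^2+\omega(y-\phi(x+w))\phi''(x+w)$. Thus, on $\square$,

$$|\Psi''(w)-A|\le(2|w|+|w|^2)+(\theta+|w|+|w|^2/2)\le5h.$$

Integrating from $0$ gives

$$|\Psi'(w)-\omega pt-Aw|\le5h|w|,\qquad\Big|\Psi(w)+\frac{\omega t^2}2-\omega ptw-\frac{Aw^2}2\Big|\le\frac52h|w|^2.\tag{12}$$

Since $\Psi$ is real on the real axis, $\operatorname{Im}\Psi(u+iv)=v\,H(u,v)$, where

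$$H(u,v)=\int_0^1\operatorname{Re}\Psi'(u+i\beta v)\,d\beta.$$

The preceding bounds give $|\partial_uH-A|\le A/80$ and $|H-\omega pt-Au|\le5h|w|$. As $\theta+5\sqrt2h^2<Ah$, the map $u\mapsto u-H(u,v)/A$ sends $[-h,h]$ into its interior. It contracts with ratio at most $1/80$. Its fixed point $u(v)$ is smooth in $(x,y,v)$ by the implicit function theorem.

Along the curve $w(v)=u(v)+iv$, the function $\Psi$ is real and $|Au+\omega pt|\le5h|w|$. This gives $|w|\le|t|/A+|v|+|w|/80$, and hence $|w|^2\le3(t^2/A^2+v^2)$. Take real parts in (12) and complete the square, using $A+\omega p^2=1$:

$$\Psi(w)\le-\frac{\omega t^2}{2A}-\frac{Av^2}2+\frac{(Au+\omega pt)^2}{2A}+\frac52h|w|^2.$$

The last two terms sum to at most $3h|w|^2\le\frac9{400}(t^2/A+Av^2)$. Since $\omega\ge1/2$,

$$\Psi(w(v))\le-\tfrac15\big(t^2/A+Av^2\big).\tag{13}$$

**Step 3: the Markov kernel.** Define

$$k_x(y)=\frac{\mathbf 1\{|y-\phi(x)|\le\theta\}}{2\pi s\bar s}\int_{-h}^he^{\Psi(w(v))/s^2}\,dv,\qquad Z_x=\int k_x>0,\qquad K_x=\frac{k_x}{Z_x}.$$

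For $|t|\le\theta$, Cauchy's theorem replaces the segment $[-ih,ih]$ by the curve $w(v)$ and two horizontal segments, each of length at most $h$. On the curve, $\operatorname{Re}(dw/i)=dv$. The real part of the curve's contribution to $S_x(y)$ is therefore $k_x(y)$.

On the horizontal segments, $\operatorname{Re}\Psi$ is convex because $\operatorname{Re}\Psi''>0$. At their endpoints it is at most $-\eta h^2/5$, by (12) at $\pm ih$ and by (13) at $w(\pm h)$. With $\Lambda=\eta h^2/s^2$, we obtain

$$\int_{|t|\le\theta}|S_x-k_x|\,dy\le\frac{2\theta h}{\pi s^2}e^{-\Lambda/5}=\frac\Lambda{4\pi}e^{-\Lambda/5}\le e^{-\Lambda/10}\le\mathcal E.$$

Together with (10), this gives $\|k_x-S_x\|_1\le2\mathcal E$, then $|Z_x-1|\le3\mathcal E$, and then $\|K_x-S_x\|_1\le5\mathcal E$.

For $x\sim\mathcal N(z,s^2)$, the event $|x-z|>h$ has probability at most $\mathcal E$. By (11), the total variation distance in the lemma is at most $\frac12(3+5+1)\mathcal E\le e^{-L}/\eta$.

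**Step 4: sampling.** Draw $t\sim\mathcal N(0,5As^2/2)$ and $v\sim\mathcal N(0,5s^2/(2A))$ independently. Reject if $|t|>\theta$ or $|v|>h$. Otherwise set $y=\phi(x)+t$, solve for $u(v)$, and accept $y$ with probability

$$\exp\Big(\big[\Psi(w(v))+\tfrac15(t^2/A+Av^2)\big]/s^2\Big).$$

This is at most one by (13). An accepted value has density $K_x$. Each trial succeeds with probability $2\bar sZ_x/(5s)\ge\frac25(1-3e^{-3})>\frac13$. □

## C Proofs of the Upper Bounds

**Proof of Lemma 3.2.** Scale to $\Delta=1$. Without truncation or normalization, the output density is

$$\sum_{\xi\in\mathbb Z}g_{\sqrt L}(\xi-v)\,g_{\sqrt L}(y-\xi)=g_{\sqrt{2L}}(y-v)\sum_{\xi\in\mathbb Z}g_{\sqrt{L/2}}\Big(\xi-\frac{y+v}2\Big).$$

By Poisson summation, the last sum differs from $1$ by at most $2\sum_{j\ge1}e^{-\pi^2Lj^2}\le3e^{-\pi^2L}$. The terms with $|\xi-v|>3L$ have total mass at most $\mathbb P(\sqrt L|G|>3L-1)\le e^{-2L}$. The truncated function is thus within $e^{-L}$ of the target density in $L^1$. Normalization at most doubles this distance, and total variation is half the $L^1$ distance. □

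**Proof of Theorem 4.2.**

*Noise levels.* Unrolling (4) and using $(1-\eta)^{-D}\le2$ gives

$$s_\ell^2\le\bar s_\ell^2=3L\Delta^2\sum_{j=1}^\ell\prod_{i=j}^\ell\frac{\lambda_i^2}{1-\eta}\le6DL\kappa^2\Delta^2.$$

By (3), $\bar s_\ell\le\min\{\tau,c_0\eta^2r/\sqrt L\}$. So Lemma 4.1 applies in every layer, and the final added variance is nonnegative. Since $r\le R$, we also have $2L\bar s_\ell^2\le R^2$ and $3L\Delta\le R$.

*Bit widths.* We always have $|\hat v_i|\le2R+3L\Delta\le3R$ and

$$|\hat M_{ji}|/\Delta_{ji}\le9R/\Delta+3L\le10R/\Delta.$$

Hence $2^b\ge21R/\Delta$ suffices, and this follows from (6). The exponents satisfy $0\le m\le\frac12\log_2(2n)$.

*Steps 1 and 2.* Suppose $\tilde a_{\ell-1}$ has exactly the law $\mathcal N(a_{\ell-1},\bar s_{\ell-1}^2I)$. Then $v\sim\mathcal N((a_{\ell-1},0),\bar s_{\ell-1}^2I)$, and $v$ has at most $2n$ coordinates. Clipping changes it with probability at most $2ne^{-L}$.

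Because $M_\ell M_\ell^\top=\lambda_\ell^2I$, the vector $\tilde z_\ell$ has the law of

$$M_\ell\big(\hat v+\sqrt L\Delta G_1+\sqrt L\Delta G_2\big)+o_\ell.$$

Condition on $v$ and apply Lemma 3.2 to each coordinate of $\hat v+\sqrt L\Delta G_1$. At a total cost of $4ne^{-L}$, including clipping, the bracket becomes $v+\sqrt{3L}\Delta G$. The resulting law is exactly $\mathcal N(z_\ell,s_\ell^2I)$.

*Rounded weights.* Each row of $M$ has norm $\lambda$ and at most $2n$ entries. So $\sum_i\mu_{ji}^2\le4(\lambda^2+\lambda^2)$, and (5) gives $\Gamma_j\le\lambda^2L\Delta^2$. Conditionally on $\hat v$, the noise added to row $j$ can thus be written as

$$\sum_i\sqrt L\,\Delta_{ji}G_{ji}\hat v_i+(2\lambda^2L\Delta^2-2\Gamma_j)^{1/2}G_j.$$

By Lemma 3.2, we may replace all the variables $\hat M_{ji}+\sqrt L\Delta_{ji}G_{ji}$ by independent $\mathcal N(M_{ji},2L\Delta_{ji}^2)$ variables, at a cost of $2n^2e^{-L}$. The rows are then independent Gaussians with means $(M\hat v+o)_j$ and common variance $2\lambda^2L\Delta^2$. This is step 2 with unrounded weights.

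*Step 3.* Under $\mathcal N(z_\ell,s_\ell^2I)$, the coordinates are independent and have means in the intervals $I_{\ell,j}$. Lemma 4.1 turns this law into $\mathcal N(a_\ell,\bar s_\ell^2I)$ at a cost of $2Dne^{-L}$.

*Induction.* The invariant is exact at $\ell=0$. Each layer is a Markov kernel, so the errors add without amplification. Their sum is at most

$$D(4n+2n^2+2Dn)e^{-L}\le8D^2n^2e^{-L}=\varepsilon.$$

Adding the final Gaussian completes the proof. □

**Proof of Theorem 4.3.** Apply Theorem 4.2 with accuracy $\varepsilon/N$. From any common state in $\mathcal X_k$, the two transition laws are within $\varepsilon/N$. Couple them maximally for as long as the trajectories agree. The probability that they separate while the full-precision trajectory stays in the sets $\mathcal X_k$ is at most $\varepsilon$. □

**Proof of Corollary 4.4.** The same coupling gives $X=Y$ on the event that $Y$ stays in the sets $\mathcal X_k$, except with probability $\varepsilon$. Extend each $F_k|_{\mathcal X_k}$ to a $\rho_k$-Lipschitz map on $\mathbb R^d$ by Kirszbraun's theorem. This changes $x$ and $Y$ only on the exit event.

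For the extended maps, condition on $x_0$. Then

$$\mathbb E\|Y_{k+1}-x_{k+1}\|^2\le\rho_k^2\,\mathbb E\|Y_k-x_k\|^2+d\gamma_k^2\tau_k^2,$$

so $\mathbb E\|Y_N-x_N\|\le\sqrt{dV_N}$. By Cauchy–Schwarz, $\|Y_N-x_N\|$ is a $\sqrt{V_N}$-Lipschitz function of $(G_0,\dots,G_{N-1})$. Such a function exceeds its mean by $t$ with probability at most $e^{-t^2/(2V_N)}$ (Boucheron et al., 2013, Theorem 5.6). □

## D Further Discussions on Assumption 3.1

**Gates.** SiLU, GELU, tanh and the identity have bounded first derivatives on $\mathbb R$ and bounded second derivatives on a strip around it. They are therefore regular on $I=\mathbb R$ after division by a constant. That constant moves into the next matrix, with an identity-gate layer appended at the output if needed. Likewise, any function that is real-analytic near a compact interval is regular on it after rescaling.

**Residual connections.** Consider $B$ blocks $a\mapsto a+B^{-1}V\phi(Wa)$ with $\|V\|,\|W\|\le1$ and $r$-regular $\phi$. Write each block as two layers. The first stacks $I$ on $B^{-1/2}W$, and applies identity gates and the gates $B^{-1/2}\phi(B^{1/2}\,\cdot)$ respectively. The second has matrix $[\,I,\ B^{-1/2}V\,]$ and identity gates. Then $\kappa\le(1+1/B)^B\le e$, and the gates are $r/\sqrt B$-regular. For a fixed range, depth thus costs only $O(\log B)$ bits in (6).

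**Products and normalization.** Products reduce to square gates through $4uv=(u+v)^2-(u-v)^2$. To compute $a_i(\epsilon_0+n^{-1}\sum_ja_j^2)^{-1/2}$, keep a copy of $a$, square, apply the norm-one matrix $n^{-1}\mathbf 1\mathbf 1^\top$, apply the gate $(\epsilon_0+\cdot)^{-1/2}$, and multiply. This takes four layers of width at most $2n$. Their constants depend only on $\epsilon_0>0$ and the range of $a$. Softmax attention can be expressed similarly, with constants that depend on the number of tokens.

## E Proofs of the Lower Bounds

Write $q=2^b$. Call a function $w_i$ *invisible* if $|w_i|\le\nu$ and $\int\mathbb P(Q_i(x)=a)\,w_i(x)\,dx=0$ for every code $a$. Summing over $a$ shows that $\nu\pm w_i$ are probability densities. Let $P_i^\pm$ be the law of the scalar pair $(\xi,y)$, where $y=\phi(x-\xi)+G$ with independent $x\sim\nu\pm w_i$ and $\xi\sim\nu$.

**Lemma E.1** (Invisible Perturbations)**.** *Suppose that for each $i$ there are an invisible $w_i$ and a function $\psi_i$ with $\mathbb E_{P_i^\pm}\psi_i^2\le S^2$ and $|\mathbb E_{P_i^+}\psi_i-\mathbb E_{P_i^-}\psi_i|\ge\delta S>0$. If the scheme is $\varepsilon$-lossless with $\varepsilon\le1/4$, then $n\delta^2\le23\varepsilon$.*

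*Proof.* Let $\operatorname{err}(x_0)$ be the total variation distance between the two transition laws from $x_0$. Then $\mathbb E\operatorname{err}\le\varepsilon$.

For $\sigma\in\{\pm\}^n$, give $x$ the density $\prod_i(\nu+\sigma_iw_i)$. The codes have the same law for every $\sigma$, and hence so does $(\xi,X_1)$. By the triangle inequality,

$$\mathrm{TV}\Big(\bigotimes_iP_i^{\sigma_i},\ \bigotimes_iP_i^{-\sigma_i}\Big)\le\mathbb E_\sigma\operatorname{err}+\mathbb E_{-\sigma}\operatorname{err}.$$

The product densities average over $\sigma$ to $\nu^{\otimes n}$, so the right side averages to at most $2\varepsilon$.

Put $A_i=\int\sqrt{dP_i^+dP_i^-}$. Cauchy–Schwarz gives

$$\delta^2S^2\le\int\Big(\sqrt{dP_i^+}-\sqrt{dP_i^-}\Big)^2\int\psi_i^2\Big(\sqrt{dP_i^+}+\sqrt{dP_i^-}\Big)^2\le8(1-A_i)S^2.$$

For every $\sigma$, the total variation distance above is at least $1-\prod_iA_i\ge1-e^{-n\delta^2/8}$. Hence $n\delta^2\le-8\log(1-2\varepsilon)\le23\varepsilon$. □

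**Proof of Theorem 5.1, parts 1 and 2.** Suppose $\nu\ge p>0$ on $[-R,R]$, where $R\ge1$. Fix $i$. Divide $[-R/2,R/2)$ into $2q$ consecutive intervals $J_j$ of length $h=R/(2q)$, and consider $w=p\sum_jc_j\mathbf 1_{J_j}$ with $c\in[-1,1]^{2q}$.

Invisibility imposes $q$ homogeneous linear equations on $c$. An extreme point of the resulting polytope has at least $q$ coordinates equal to $\pm1$. Choose such a point, so that $\sum_jc_j^2\ge q$.

Write $\mathsf Dw(\xi)=w(\xi+h)-2w(\xi)+w(\xi-h)$, which is supported in $[-R,R]$. Set $\psi(\xi,y)=y\,\mathsf Dw(\xi)/\nu(\xi)$ for $|\xi|\le R$, and $\psi=0$ otherwise. We have $|\psi|\le4|y|$, $|\phi(z)|\le|z|$ and $\nu\pm w\le2\nu$, and $\nu$ has variance at most one. So $\mathbb E_{P^\pm}\psi^2\le16(1+4)$, and we take $S=9$.

Moving $\mathsf D$ from $w$ to $\phi$, the difference of the two means is

$$\mathrm{gap}=2\iint w(x)\,w(\xi)\,(\mathsf D\phi)(x-\xi)\,dx\,d\xi.$$

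Here $\mathsf D\phi=\phi''*(h-|\cdot|)_+$, and the triangle function has Fourier transform $T(\zeta)=4\sin^2(\zeta h/2)/\zeta^2$. Plancherel's identity gives

$$\mathrm{gap}=\frac{p^2}\pi\int\widehat{\phi''}(\zeta)\,T(\zeta)^2\,\Big|\sum_jc_je^{ijh\zeta}\Big|^2d\zeta.$$

For ReLU, $\phi''$ is the unit point mass at zero, so $\widehat{\phi''}=1$. For SiLU, $\phi(z)=z\varsigma(z)$ with $\varsigma$ the logistic function. From $\phi''=2\varsigma'+z\varsigma''$ and $\widehat{\varsigma'}(\zeta)=\pi\zeta/\sinh\pi\zeta$, we get

$$\widehat{\phi''}(\zeta)=\frac{\pi^2\zeta^2\cosh\pi\zeta}{\sinh^2\pi\zeta}\ge e^{-\pi|\zeta|}.$$

In both cases the integrand is nonnegative, so we may restrict the integral to $|\zeta|\le\pi/h$. There $T\ge4h^2/\pi^2$ and $\widehat{\phi''}\ge m$, with $m=1$ for ReLU and $m=e^{-2\pi^2q/R}$ for SiLU. Parseval's identity yields

$$\mathrm{gap}\ge\frac{32}{\pi^4}p^2mh^3q\ge\frac{4p^2m}{\pi^4q^2}.$$

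By Lemma E.1, for an absolute constant $c>0$,

$$q^4/m^2\ge c\,p^4\,n/\varepsilon.\tag{14}$$

Taking $R=1$ and $p=1/5$ proves part 2 and the uniform case of part 1.

For the Gaussian case, put $\mathcal L=\log(n/\varepsilon)$. By enlarging $C$, we may assume that $\mathcal L$ exceeds any fixed constant. Take $R=\sqrt{\mathcal L}/2$ and $p=(2\pi)^{-1/2}e^{-\mathcal L/8}$. Then (14) becomes

$$4\log q+8\pi^2q/\sqrt{\mathcal L}\ge\mathcal L/2-O(1),$$

which forces $q=\Omega(\mathcal L^{3/2})$. □

**Proof of Theorem 5.1, part 3.** For either rule, the law of $Q_i(x)$ is piecewise affine in $x$ with at most $q$ breakpoints. Divide $[-1,1]$ into $2q$ equal intervals, and select $q$ of them that have no breakpoint in their interior. On the four quarters of each selected interval, let $w$ take the values $p,-p,-p,p$, where $p=1/5$. Set $w=0$ elsewhere.

On each selected interval, $w$ is orthogonal to affine functions, so $w$ is invisible. With $h=1/(4q)$, we have $\int x^2w(x)\,dx=4pqh^3$.

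The test function $\psi=(y+\xi)^2=(x+G)^2$ has second moment at most $24$ under both laws. Its two means differ by $8pqh^3=1/(40q^2)$. Lemma E.1 gives $q^4=\Omega(n/\varepsilon)$. □

**Proof of Proposition 5.2.** Suppose $W$ and $W'$ share a string, and put $A=W-W'$. Their trajectory laws are within $1/2$ in total variation. Bounding total variation below by one minus the Hellinger affinity gives

$$\tfrac12\le\mathbb E\,e^{-\|Ax_0\|^2/8}=\det(I+A^\top A/4)^{-1/2}\le(1+\|A\|_F^2/4)^{-1/2}.$$

So $\|A\|_F^2\le12$. The set $\{\|W\|\le1\}$ is therefore covered by $2^{bn^2}$ Frobenius balls of radius $\sqrt{12}$.

Draw $W$ with independent $\mathcal N(0,1/(16n))$ entries. A standard Gaussian $n\times n$ matrix has expected operator norm at most $2\sqrt n$ (Davidson & Szarek, 2001), so $\mathbb P(\|W\|\le1)\ge1/2$. The density of $W$ is at most $(8n/\pi)^{n^2/2}$, and each ball has volume at most $(24\pi e/n^2)^{n^2/2}$. Thus

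$$2^{bn^2}(192e/n)^{n^2/2}\ge\tfrac12,$$

which gives $b\ge\frac12\log_2n-C$. □
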